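\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Deep}{Deep}

\title{A Deterministic--Randomized Gap in Parallel Convex Optimization:\\ Nemirovski's Conjecture Holds for Deterministic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
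\maketitle

\begin{abstract}
Nemirovski (J.~Complexity, 1994) asked how many rounds it takes to minimize a nonsmooth convex function in $n$ dimensions when $K$ oracle queries can be made in each round. He proved a lower bound of order about $n^{1/3}$ and conjectured a nearly linear one. Randomized methods have since beaten the conjectured bound, while the deterministic case has stayed open. We prove the conjecture for deterministic methods: on the cube they need $\Omega(n\ln(1/\eps)/\ln(2Kn))$ rounds to reach accuracy $\eps$. On the Euclidean ball we obtain the exact order. For every $K\le\frac12e^{\sqrt n}$, the deterministic round complexity is $\Theta(\min\{\eps^{-2},\,n\ln(2+1/(\eps\sqrt n))\})$, the same as for $K=1$. Parallel queries therefore gain only a constant factor, at every accuracy, and any larger gain needs $\Omega(\sqrt n)$ random bits. The range of $K$ is nearly sharp: beyond it, the dimension $n$ is replaced by $(n/\ln K)^2$, and we give a deterministic method that matches this up to logarithmic factors. The lower bounds hold for every local oracle. They also show that, on smooth objectives, accelerated gradient descent is optimal among deterministic parallel methods for up to $n$ rounds. The proof assigns each query a function value that is common to all continuations of the construction, and commits to only one new direction per round.
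\end{abstract}

\section{Introduction}
\label{sec:intro}

When a convex loss is minimized on many machines, there are two costs. The number of gradient evaluations measures the total work, and the number of adaptive rounds measures how long one has to wait. For nonsmooth losses, such as the hinge loss or a worst-case loss over a data set, the optimal sequential methods use one evaluation per round. Parallel oracle complexity asks how many rounds can be saved by making many evaluations at once.

Nemirovski \cite{Nem94} posed this problem for convex functions on the $n$-dimensional cube, where a single oracle needs $\Theta(n\ln(1/\eps))$ rounds to reach accuracy $\eps$. He showed that $K$ queries per round still leave $\Omega((n/\ln(2Kn))^{1/3}\ln(1/\eps))$ rounds. He conjectured that the dependence on $n$ is linear up to logarithmic factors; the conjecture is recalled as open in \cite{CCK21}. For polynomial $K$, later lower bounds reached about $\sqrt n$ rounds on the Euclidean ball \cite{BJLLS19}. Meanwhile, randomized smoothing produced polynomial speed-ups: $\widetilde O(n^{1/3}\eps^{-2/3})$ rounds suffice on the ball \cite{BJLLS19} and on the cube \cite{CGJS23}. The latter bound refutes the conjecture for randomized methods at constant accuracy. These algorithms all sample their queries, which leaves the question:
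\begin{quote}
Can a deterministic method benefit from parallel queries, or is the conjecture true for it?
\end{quote}

\paragraph{No speed-up for deterministic methods.}
We show that the conjecture is true, and that on the ball even the logarithmic loss disappears. With up to $\frac12e^{\sqrt n}$ queries per round, a deterministic method on the ball needs as many rounds as a sequential one, up to an absolute constant (Theorem~\ref{thm:ball}). This covers the regime of the subgradient method, the regime of cutting-plane methods, and the transition between them. On the cube, at constant accuracy and polynomial $K$, deterministic methods need $\Omega(n/\ln n)$ rounds (Theorem~\ref{thm:cube}), against $\widetilde O(n^{1/3})$ for randomized ones.

\paragraph{Why function values do not help a deterministic method.}
The hard objectives are maxima of affine functions, which we call \emph{pieces}. An adversary would like to reveal one random direction per round. The obstacle is that every later piece must pass below every value already reported. Earlier constructions ensure this by placing each piece well below its predecessor. These losses add up, which limits the number of rounds.

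We instead report at each query a high \emph{quantile} of the heights that later pieces could reach there. This constrains only a small fraction $\delta$ of the possible future slopes. It also leaves a fraction $\delta$ of slopes that can support the function at the query. By concentration of measure, one random vector is close to a supporting slope for all $K$ queries at once, so the whole batch costs the adversary one direction.

\paragraph{The threshold $e^{\sqrt n}$ is nearly sharp.}
For larger batches our lower bound decreases like $(n/\ln K)^2$. Theorem~\ref{thm:upper} shows that this decrease is real. It gives a deterministic cutting-plane method that shrinks the set of deep points of the search region in each round.

\paragraph{Contributions.}
Write $n_K=\min\{n,(n/\ln(2K))^2\}$.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Exact order on the ball (Theorem~\ref{thm:ball}).} Up to a constant factor, $K$ deterministic queries per round in dimension $n$ need at least the sequential complexity in dimension $n_K$.
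\item \textbf{Nemirovski's conjecture (Theorem~\ref{thm:cube}).} For deterministic methods on the cube, the exponent $1/3$ of \cite{Nem94} can be replaced by $1$.
\item \textbf{A matching method for very large batches (Theorem~\ref{thm:upper}).} On both domains, $O(n_K\ln n_K\ln(1/\eps))$ deterministic rounds suffice.
\end{enumerate}
We also derive a lower bound on the randomness needed for a speed-up (Corollary~\ref{cor:bits}) and a lower bound for smooth objectives (Theorem~\ref{thm:smooth}).

\paragraph{Techniques and what is borrowed.}
In seeking a deterministic--randomized gap we follow Li \cite{Li26}, who separated deterministic from randomized learners of thresholds with an ERM oracle by a lower bound similar in outline to ours. There, one small commitment, called a \emph{pin}, makes a large oracle answer the same on all remaining instances. Pins are counted against a budget of free points, and the interaction is then replayed on one fixed instance under an oracle announced beforehand. Here the large answer is a batch of $K$ values and subgradients, a pin is a direction, and the budget is the dimension. Li's one-pin lemma is specific to total orders. Its counterpart here, based on quantiles and concentration, is the main new step. To reach high accuracy without logarithmic losses we also use the constrained Gaussian walk of Lovett and Meka \cite{LM15}.

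\paragraph{Organization.}
The model is in Section~\ref{sec:model} and the main statements are in Section~\ref{sec:results}. Sections~\ref{sec:det} and~\ref{sec:large} outline the lower and upper bounds. Section~\ref{sec:cons} gives the consequences and Section~\ref{sec:open} the remaining questions. Appendices~\ref{app:ball}--\ref{app:smooth} contain the full proofs.

\subsection{Related work}

\emph{Parallel oracle complexity.} Resisting oracles and the sequential theory are due to Nemirovski and Yudin \cite{NY83}. The construction of \cite{Nem94}, with random slopes and decreasing offsets, was extended to randomized methods and other geometries in \cite{BS18,WWSMS18,DG19}. Bubeck et al.\ \cite{BJLLS19} added a ``wall'' function and obtained $\widetilde\Omega(\min\{\eps^{-2},\sqrt n\})$ on the ball. Nie, Shyam and Bullins \cite{NSB26} prove $\widetilde\Omega(\min\{\eps^{-p},n^{p/(3p-2)}\})$ in $\ell_p$ geometry. These bounds apply to randomized methods, so they cannot exceed the upper bounds obtained by randomized smoothing \cite{DBW12,BJLLS19,CGJS23}. We know of no earlier bound in this model that gains from determinism.

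\emph{Determinism and randomness.} B\'ar\'any and F\"uredi \cite{BF87} showed that polynomially many deterministic queries cannot approximate the volume of a convex body. Their hard body, like our objective, is fitted to the queries. Jordan et al.\ \cite{JKLSZ23} show that randomness is necessary for dimension-free rates in nonsmooth nonconvex optimization. Both results count queries and not rounds.

\emph{Geometric tools.} Our sets of supporting slopes are cells of a power diagram. Prescribing the masses of such cells is classical \cite{AHA98}; we need only a greedy version that adds one point at a time. A threshold of the form $e^{\Omega(\sqrt n)}$ also appears in Matou\v{s}ek's lower bound for weak $\eps$-nets \cite{Mat02}, which we do not use. The passage to smooth objectives is the local smoothing argument of Guzm\'an and Nemirovski \cite{GN15}.

\section{Model and conventions}
\label{sec:model}

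For $p\in\{2,\infty\}$, let $X_p$ be the unit ball of $\|\cdot\|_p$ in $\R^n$. The objective $f:\R^n\to\R$ is convex and $1$-Lipschitz for $\|\cdot\|_p$. In each round a method chooses $K$ points, as a function of the answers of earlier rounds, and receives the oracle's answer at each. It must output $\hat x$ with $f(\hat x)\le\min_{X_p}f+\eps$. Computation is free. We write $D_p(n,K,\eps)$ for the least number of rounds in which a deterministic method succeeds on every such $f$.

\paragraph{Default conventions.}
Queries and the output may lie anywhere in $\R^n$. Our upper bounds use only points of $X_p$, so the results also hold when the method is confined to $X_p$. Methods are defined on all sequences of answers, and methods and oracles are measurable. The letters $c,C$ denote positive absolute constants. Put
\[
n_K=\min\Big\{n,\Big(\frac n{\ln(2K)}\Big)^2\Big\},\qquad
S(m,\eps)=\min\Big\{\frac1{\eps^2},\ m\ln\Big(2+\frac1{\eps\sqrt m}\Big)\Big\}.
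\]
Thus $n_K=n$ exactly when $K\le\frac12e^{\sqrt n}$. \emph{All theorems assume $n_K\ge n_0$ and $0<\eps\le\eps_0$}, for absolute constants $n_0$ and $\eps_0$.

\paragraph{Oracles.}
A \emph{local oracle} returns $f(x)$, a subgradient at $x$, and possibly more. It must give the same answer at $x$ for any two convex functions that agree in a neighbourhood of $x$. Examples are the minimum-norm subgradient and the entire subdifferential. Every result below holds for every local oracle.

\paragraph{What is fixed first.}
The order of quantifiers is as follows.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Deterministic methods.} The local oracle is chosen first and the method second. We then produce one objective $f$ on which the method fails.

\smallskip
\textbf{Randomized methods.} The objective is chosen before the random bits. The method must succeed with probability at least $2/3$ on each objective.
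\end{minipage}}
\end{center}

\section{Main results}
\label{sec:results}

\begin{theorem}[Deterministic lower bound; Euclidean ball]
\label{thm:ball}
$D_2(n,K,\eps)\ge c\,S(n_K,\eps)$. In particular, for every $K\le\frac12e^{\sqrt n}$,
\[
D_2(n,K,\eps)=\Theta\big(D_2(n,1,\eps)\big)=\Theta\big(S(n,\eps)\big).
\]
\end{theorem}

\begin{theorem}[Deterministic lower bound; cube]
\label{thm:cube}
\[
D_\infty(n,K,\eps)\ \ge\ c\,\frac{n}{\ln(2Kn)}\,\ln\frac1\eps .
\]
If $\eps\le n^{-2}$, then moreover $D_\infty(n,K,\eps)\ge c\,n_K\ln(1/\eps)$.
\end{theorem}

Our objectives vary by at most $2$ on the cube. After rescaling, Theorem~\ref{thm:cube} therefore applies to the class of $[0,1]$-valued convex functions studied in \cite{Nem94}.

\begin{theorem}[Deterministic upper bounds]
\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $D_2(n,1,\eps)\le C\,S(n,\eps)$.
\item For $p\in\{2,\infty\}$, $D_p(n,K,\eps)\le C\,n_K\ln(n_K)\ln(1/\eps)$.
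\end{enumerate}
\end{theorem}

Part (a) is classical for $\eps\ge n^{-1/2}$ and for $\eps\le1/n$. We include a short proof to cover the range in between, and claim no novelty for it. Comparing our lower bounds with the randomized $\widetilde O(n^{1/3}\eps^{-2/3})$-round methods of \cite{BJLLS19,CGJS23}, which use $\mathrm{poly}(n,1/\eps)$ queries, gives the gaps in Table~\ref{tab:gap}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Earlier lower bound & Deterministic & Randomized \\
\midrule
Ball, $\eps=n^{-1/2}$ & $\widetilde\Omega(n^{1/2})$ \cite{BJLLS19} & $\Theta(n)$, Thm.~\ref{thm:ball} & $\widetilde O(n^{2/3})$ \cite{BJLLS19}\\
Cube, $\eps=\eps_0$ & $\widetilde\Omega(n^{1/3})$ \cite{Nem94} & $\widetilde\Theta(n)$, Thm.~\ref{thm:cube} & $\widetilde O(n^{1/3})$ \cite{CGJS23}\\
\bottomrule
\end{tabular}
\caption{Rounds when $K$ is a sufficiently large polynomial in $n$. The randomized bounds are quoted for comparison and are not used in any proof.}
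\label{tab:gap}
\end{table}

\section{The deterministic lower bound}
\label{sec:det}

This section outlines the proof of Theorem~\ref{thm:ball}. Appendix~\ref{app:ball} has the details.

\paragraph{The ledger.}
The adversary keeps a list of pairs $(y,\psi)$, which we call the \emph{ledger}. Each pair is a promise that all later pieces are at most $\psi$ at $y$. The highest affine function with slope $g$ that keeps these promises is $\ip g\cdot-\Psi(g)$, where $\Psi(g)=\max_{(y,\psi)}(\ip gy-\psi)$.

\paragraph{A common value and one pin (Lemma~\ref{lem:reserve}).}
Give the slopes a Gaussian distribution. For a new query $y$, enter as $\psi$ the upper $\delta$-quantile of $\ip gy-\Psi(g)$. This changes $\Psi$ on a set of mass at most $\delta$, and the slopes of admissible pieces through $(y,\psi)$ have mass at least $\delta$. Once the whole batch is entered, draw one standard Gaussian vector $v$, the pin. In the same units, each query has an admissible slope within distance $O(\sqrt{\ln(1/\delta)})$ of $v$, whereas $\|v\|_2\approx\sqrt n$. These slopes define the round's pieces.

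\paragraph{Charging one dimension per round (Lemmas~\ref{lem:good}--\ref{lem:invariant}).}
A candidate minimizer moves against $v$, and its later moves in the current phase are orthogonal to $v$. This lowers all $K$ pieces at the candidate. The small differences between their slopes and $v$ have little effect on the later random moves. A phase lasts $\Theta(n_K)$ rounds, after which slopes and step sizes shrink by constant factors. Only a few old pins are endangered by the shorter steps, so most dimensions are available again. Each phase costs a constant factor in accuracy.

\paragraph{Fixation (Lemma~\ref{lem:fix}).}
The objective is the maximum of all pieces, with a small offset for each round. The ledger ensures that later pieces are inactive near earlier queries. A local oracle for this one objective therefore repeats the simulated answers, and a deterministic method repeats its queries.

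\subsection{The cube}

For Theorem~\ref{thm:cube} we replace the Gaussian by the average of $O(\ln(Kn))$ random signed basis vectors, and Euclidean concentration by concentration in Hamming distance. A pin then fixes $O(\ln(Kn))$ coordinates of the next move. A phase lasts $\Omega(n/\ln(Kn))$ rounds and leaves a constant relative gap in the objective (Appendix~\ref{app:cube}).

\begin{remark}[Where determinism enters]
The objective has one piece fitted to each query. Applied to a randomized method, the construction would give a different objective for each random seed. It therefore does not contradict the last column of Table~\ref{tab:gap}.
\end{remark}

\section{Very large batches do help}
\label{sec:large}

Let $L$ be the convex region not yet excluded by subgradient cuts, and let $k$ be of order $\ln K$. Fix $\theta=e^{-k}\vol(L)$. Call a point \emph{deep} if every halfspace containing it meets the current region in volume at least $\theta$. Whatever region remains after the next round, its deep points lie in a polytope with $\mathrm{poly}(n)e^{O(k)}$ vertices that is contained in that region. Such polytopes have VC dimension $\mathrm{poly}(n)e^{O(k)}$ \cite{Kup20}, so one batch can be a net for all of them. Since the remaining region contains no query, the volume of its deep points falls by a factor $e^{k}$.

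This can happen only $O((n/k)\ln(8n/k))$ times before the region itself has shrunk by a factor $e^{k/2}$. We then reset $\theta$ and repeat, $O((n/k)\ln(1/\eps))$ times in all. Appendix~\ref{app:upper} gives the proof.

\section{Consequences: random bits and smooth objectives}
\label{sec:cons}

\paragraph{A speed-up needs many random bits.}
Because Theorem~\ref{thm:ball} tolerates very large batches, it also applies to methods with short random seeds.

\begin{corollary}
\label{cor:bits}
Let $K\le\frac12e^{\sqrt n/2}$. A randomized method on the ball that uses at most $\sqrt n/2$ random bits needs at least $c\,S(n,\eps)-1$ rounds.
\end{corollary}

\begin{proof}
Run the method on all seeds in parallel, evaluate the outputs in one more round, and return the best. This is a successful deterministic method with at most $2^{\sqrt n/2}K\le\frac12e^{\sqrt n}$ queries per round.
\end{proof}

\paragraph{Smoothness does not restore the speed-up.}
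Define $D_{\rm sm}(n,K,\eps)$ like $D_2(n,K,\eps)$, but for convex objectives whose gradient is $1$-Lipschitz.

\begin{theorem}[Smooth objectives]
\label{thm:smooth}
$D_{\rm sm}(n,K,\eps)\ge c\min\big\{\eps^{-1/2},\ n_K\ln\big(2+1/(\eps n_K^2)\big)\big\}$.
\end{theorem}

Accelerated gradient descent takes $O(\eps^{-1/2})$ sequential steps \cite{Nes83}. It is therefore optimal among deterministic parallel methods whenever $\eps\ge n^{-2}$ and $K\le\frac12e^{\sqrt n}$. The proof is in Appendix~\ref{app:smooth}.

\section{Discussion and open problems}
\label{sec:open}

For deterministic methods, Nemirovski's conjecture holds. On the ball, the round complexity is now known up to a constant factor for $K\le\frac12e^{\sqrt n}$, and up to logarithmic factors for $K$ up to $e^{cn}$. We leave three questions.
\begin{itemize}
\item \textbf{The cube at constant accuracy.} The deterministic complexity lies between $cn/\ln(2Kn)$ and $Cn$. Is a logarithmic speed-up possible with polynomial $K$?
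\item \textbf{The last logarithm.} For $\eps\le1/n$ and very large $K$, Theorems~\ref{thm:ball} and~\ref{thm:upper}(b) differ by a factor $\ln n_K$.
\item \textbf{Discrete objectives.} Does deterministic submodular minimization with polynomially many queries need nearly $n$ rounds? Our pieces need not preserve submodularity.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:ball}}
\label{app:ball}

\subsection*{1. Statement and standard facts}

The \emph{window oracle of radius $\varrho$} returns the restriction of $f$ to the open ball of radius $\varrho$ around the query. It determines the answer of every local oracle. Norms in this appendix are Euclidean, except where stated.

\begin{proposition}
\label{prop:main}
Let $N,J\ge1$ be integers, put $\ell=\ln(100NK)$, and suppose that
\begin{equation}
\label{eq:cond}
N\le10^{-6}n,\qquad \ell\sqrt N\le10^{-6}n .
\end{equation}
Put $T=JN$ and $\alpha=2^{-11J}/\sqrt N$. Consider a deterministic method that makes $T$ rounds of $K$ queries to the window oracle of radius $\alpha/(2T)$. There are a $1$-Lipschitz convex $f$ and a point $z\in X_2$ such that $f(y)>f(z)+\alpha$ at every point $y$ that the method queries on $f$.
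\end{proposition}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ and let $v\sim\gamma$. We use three standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item For a closed set $G$ of positive measure, $\Pr[\dist(v,G)\ge r]\le e^{-r^2/4}/\gamma(G)$ \cite{Mau91}.
\item $\Pr[\|v\|>2\sqrt n]\le e^{-n/2}$. If $P$ is an orthogonal projection of rank at least $n/2$, then $\Pr[\|Pv\|^2<n/4]\le e^{-n/32}$.
\item If a martingale starts at $0$ and has conditionally Gaussian increments whose conditional variances sum to at most $V$, then its final value exceeds $x>0$ with probability at most $e^{-x^2/(2V)}$.
\end{enumerate}

\begin{lemma}[Dilation]
\label{lem:dilate}
A closed convex set $G$ with $\gamma(G)\ge0.9$ contains $X_2$, and $\gamma(8G)\ge0.99$.
\end{lemma}

\begin{proof}
If $G$ missed a point of $X_2$, it would lie in a halfspace $\{\ip u\cdot<1\}$ with $\|u\|=1$. That halfspace has measure below $0.85$. By convexity, $8G=G+7G\supseteq G+7X_2$, and (G1) gives $\gamma(8G)\ge1-e^{-49/4}/0.9$.
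\end{proof}

\subsection*{2. The ledger and the common-value lemma}

A \emph{ledger} is a finite nonempty list of pairs $(y,\psi)\in\R^n\times\R$. An affine function $A$ \emph{respects} it if $A(y)\le\psi$ for every entry. Put
\[
\Psi(g)=\max_{(y,\psi)}\big(\ip gy-\psi\big).
\]
Then, for all $g,z\in\R^n$ and $\lambda\in\R$,
\begin{equation}
\label{eq:respect}
x\mapsto\lambda+\ip g{x-z}\ \text{ respects the ledger}\quad\Longleftrightarrow\quad\Psi(g)\le\ip gz-\lambda .
\end{equation}

Let $\nu$ be a probability measure on $\R^n$ and let $0<\delta<1$. To \emph{reserve} a point $y$ with respect to $(\nu,\delta)$ is to append the entry $(y,\psi_y)$, where
\[
\psi_y=\inf\big\{\psi:\ \nu\{g:\ip gy-\Psi(g)>\psi\}\le\delta\big\}.
\]
The \emph{cell} of this reservation is $C_y=\{g:\ip gy-\Psi(g)\ge\psi_y\}$. In both formulas $\Psi$ refers to the ledger just before the entry is appended. Cells are never updated. Repeated queries of one point are treated as different queries.

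\begin{lemma}[Common value]
\label{lem:reserve}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The cell $C_y$ is closed and convex, and $\nu(C_y)\ge\delta$.
\item For every $g\in C_y$, the function $A_y(x)=\psi_y+\ip g{x-y}$ respects the ledger as it stands just after the reservation.
\item The reservation changes $\Psi$ only on a set of $\nu$-measure at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Z(g)=\ip gy-\Psi(g)$ is finite, continuous and concave. By the definition of a quantile, $\nu(Z>\psi_y)\le\delta\le\nu(Z\ge\psi_y)$. This gives (a). Part (b) is \eqref{eq:respect} together with $A_y(y)=\psi_y$. The new function $\max\{\Psi(g),\ip gy-\psi_y\}$ differs from $\Psi(g)$ only where $Z(g)>\psi_y$, which gives (c).
\end{proof}

\subsection*{3. Fixation and replay}

Both lower-bound constructions simulate the method in the following way, for a parameter $\tau>0$. In round $t$ we may first append entries of our own, called \emph{anchors}. We then reserve the $K$ queries one after another. Next we choose a slope in each of their cells, which defines their pieces $A_y$ as in Lemma~\ref{lem:reserve}(b). Finally we answer the batch with the windows of radius $\tau/2$ of
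\[
f_t=\max_{t'\le t}\ \max_{y\text{ queried in round }t'}\ (A_y-t'\tau).
\]

\begin{lemma}[Fixation]
\label{lem:fix}
Fix any norm, and use it for the windows. Suppose that all pieces of a $T$-round simulation are $1$-Lipschitz, and put $f=f_T$. Then $f$ is convex and $1$-Lipschitz, and the run of the method on $f$ is the simulated run. Moreover $f\le\max_yA_y$, and $f(y)\ge\psi_y-T\tau$ at every query $y$.
\end{lemma}

\begin{proof}
Let $y$ be queried in round $t$, and let $A'$ be a piece from a round $t'>t$. Then $A'(y)\le\psi_y=A_y(y)$. For $\|x-y\|<\tau/2$,
\[
A'(x)-t'\tau\le\psi_y+\|x-y\|-(t+1)\tau<\psi_y-\|x-y\|-t\tau\le A_y(x)-t\tau\le f_t(x).
\]
So $f$ and $f_t$ have the same window at $y$. By induction on $t$, the deterministic method makes the same queries and receives the same answers in both runs. The other claims follow from the definition of $f$.
\end{proof}

\subsection*{4. The phases}

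We now prove Proposition~\ref{prop:main}. Put $\delta=e^{-\ell}$, so that $NK\delta=0.01$, and put $\tau=\alpha/T$. There are $J$ phases $j=0,\dots,J-1$ of $N$ rounds each. Define slope scales, step sizes and gaps by
\[
s_j=\frac{8^{-j}}{3\sqrt n},\qquad
\eta_j=\frac{2^{-8j}}{4\sqrt{nN}},\qquad
\Delta_j=s_j\eta_jn=\frac{2^{-11j}}{12\sqrt N}.
\]
Define levels by $\lambda_0=0$ and $\lambda_{j+1}=\lambda_j-\Delta_j/32$. The initial center is $z_0=0$, and the initial ledger has the single entry $(0,0)$.

Phase $j$ starts from $m_1=z_j$. We number its rounds $t=1,\dots,N$; the offsets in \S3 continue to use the overall round number. Round $t$ has four steps.
\begin{enumerate}[leftmargin=2em]
\item Append the anchor $(m_t,\lambda_j)$.
\item Reserve the $K$ queries with respect to $(\nu,\delta)$, where $\nu$ is the law of $s_jv$ for $v\sim\gamma$.
\item Draw a fresh \emph{pin} $v_t\sim\gamma$. Give each query the slope in its cell that is nearest to $s_jv_t$, and answer the batch. Write such a slope as $s_j(v_t+e)$, and call $e$ its \emph{correction}.
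\item Put $m_{t+1}=m_t-\eta_jP_tv_t$. Here $P_t$ projects onto the orthogonal complement of $v_1,\dots,v_{t-1}$ and of all pins from earlier phases that are locked in round $t$.
\end{enumerate}
A pin or correction from phase $i\le j$ has \emph{age} $a=j-i$. A pin $v'$ of age $a\ge1$ is \emph{locked} in round $t$ if
\[
|\ip{v'}{m_{t'}-z_j}|\ge2^a\eta_jn\quad\text{for some }t'\le t .
\]
At the end of the phase, put $z_{j+1}=m_{N+1}$ and release all locks.

The cells of round $t$ and the projection $P_t$ are determined before $v_t$ is drawn. The steps $m_{t+1}-m_t$ of a phase are mutually orthogonal. Indeed, $P_tv_t$ lies in the span of $v_1,\dots,v_t$ and the pins locked in round $t$, and every later projection of the phase annihilates this span.

\subsection*{5. Choosing the pins}

Call an outcome of phase $j$ \emph{good} if it has the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
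\item Every pin of the phase has norm at most $2\sqrt n$, and every correction of the phase has norm at most $\sqrt{8\ell}$.
\item $\|P_tv_t\|^2\ge n/4$ for every $t$.
\item Every correction $e$ from round $t$ of the phase satisfies $\ip e{z_{j+1}-m_{t+1}}\le\eta_jn/32$. Every correction $e$ of age $a\ge1$ satisfies $\ip e{z_{j+1}-z_j}\le2^a\eta_jn/32$.
\end{enumerate}

\begin{lemma}[One pin per round suffices]
\label{lem:good}
Given any good outcomes of phases $0,\dots,j-1$, phase $j$ is good with positive probability.
\end{lemma}

\begin{proof}
Write $\eta=\eta_j$. Given the past, each set $C_y/s_j$ is fixed and has Gaussian measure at least $\delta$. By (G1), its correction has norm above $\sqrt{8\ell}$ with probability at most $e^{-2\ell}/\delta=\delta$. With (G2), property (P1) fails with probability at most $0.01+Ne^{-n/2}$.

Let $v'$ be a pin of age $a\ge1$. The process $\ip{v'}{m_t-z_j}$ is a martingale, and its final second moment is at most $N\eta^2\|v'\|^2\le4N\eta^2n$. It is constant once $v'$ is locked. By Chebyshev's inequality, $v'$ is ever locked with probability at most $4N/(4^an)$. There are at most $N$ pins of each age, so the expected number of locked pins is at most $4N^2/(3n)$. Hence more than $n/4$ pins are locked with probability at most $6(N/n)^2$. Otherwise every $P_t$ has rank at least $n-N-n/4\ge n/2$. Applying (G2) in each round in which the rank is at least $n/2$, we see that (P2) fails with probability at most $6(N/n)^2+Ne^{-n/32}$.

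Finally, take a correction of age $a\ge0$ and norm at most $\sqrt{8\ell}$. It is determined before any of the steps that appear in its condition in (P3). So (G3) applies with $V=8\ell N\eta^2$. By \eqref{eq:cond}, the condition fails with probability at most
\[
\exp\Big(-\frac{4^an^2}{2^{14}\,\ell N}\Big)\le e^{-4^a\ell}.
\]
There are at most $NK$ corrections of each age. Thus (P1) holds and (P3) fails with probability at most $NK\sum_{a\ge0}e^{-4^a\ell}\le0.02$. Since $n\ge10^6N$, the three bounds sum to less than $1$.
\end{proof}

We fix a good outcome for each phase in turn. Nothing in the construction is random from now on.

\subsection*{6. Low pieces and high values}

\begin{lemma}[The pieces are low at the last center]
\label{lem:low}
Every piece $A$ satisfies $A(z_J)\le\lambda_J-\Delta_{J-1}/16$.
\end{lemma}

\begin{proof}
Let $A$ come from round $t$ of phase $i$, with slope $s_i(v_t+e)$. It respects that round's anchor, so $A(m_t)\le\lambda_i$. The later steps of phase $i$ are orthogonal to $v_t$, so (P2) gives
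\[
\ip{v_t}{z_{i+1}-m_t}=-\eta_i\|P_tv_t\|^2\le-\eta_in/4 .
\]
By (P1) and $\ell\le10^{-6}n$, we have $\ip e{m_{t+1}-m_t}\le2\eta_i\sqrt{8\ell n}\le\eta_in/32$. Together with (P3), this yields
\[
A(z_{i+1})\le\lambda_i-\tfrac3{16}\Delta_i .
\]

Consider a later phase $j=i+a$. One step of that phase changes the inner product with the old pin $v_t$ by at most $4\eta_jn$, by (P1). The inner product stops changing once $v_t$ is locked. Hence $\ip{v_t}{z_{j+1}-z_j}\le(2^a+4)\eta_jn$. Using (P3) for the correction,
\[
A(z_{j+1})-A(z_j)\le s_i\eta_jn\,\big(2^a+4+2^a/32\big)\le4\cdot2^a\,s_i\eta_jn=4\cdot2^{-7a}\Delta_i .
\]
These increases sum to at most $\frac4{127}\Delta_i\le\frac1{16}\Delta_i$, so $A(z_J)\le\lambda_i-\Delta_i/8$. Finally, $\lambda_i-\lambda_J\le\sum_{j\ge i}\Delta_j/32\le\Delta_i/16$ and $\Delta_i\ge\Delta_{J-1}$.
\end{proof}

For $0\le j\le J$, let $G_j$ be the set of $v\in\R^n$ such that $x\mapsto\lambda_j+s_j\ip v{x-z_j}$ respects the ledger as it stands after $j$ phases. This set is closed and convex.

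\begin{lemma}[The reserved values stay high]
\label{lem:invariant}
$\gamma(G_j)\ge0.99$ for every $j$. Consequently $\psi_y\ge\lambda_J$ for every query $y$.
\end{lemma}

\begin{proof}
We have $G_0=\R^n$. Assume the claim for $j$, and let $v\sim\gamma$ be a new Gaussian vector. Each of the following events has probability at least $0.99$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $v\in G_j$;
\item none of the $NK$ reservations of phase $j$ changes the value $\Psi(s_jv)$;
\item $\ip v{m_t-z_{j+1}}\le\eta_jn/32$ for all $t=1,\dots,N$.
\end{enumerate}
For (ii), use Lemma~\ref{lem:reserve}(c). For (iii), the steps of the phase are fixed orthogonal vectors of squared length at most $4\eta_j^2n$, so their inner products with $v$ are independent. Kolmogorov's maximal inequality, applied to the steps in reverse order, bounds the failure probability by $4N\eta_j^2n/(\eta_jn/32)^2=4096N/n<0.01$.

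Suppose all three events hold. By (i), \eqref{eq:respect} and $m_1=z_j$, the phase starts with $\Psi(s_jv)\le s_j\ip v{m_1}-\lambda_j$. By (ii), only the anchors can increase this value. At the end of the phase, (iii) therefore gives
\[
\Psi(s_jv)\le\max_{t\le N}s_j\ip v{m_t}-\lambda_j\le s_j\ip v{z_{j+1}}-\lambda_{j+1}.
\]
Since $s_j=8s_{j+1}$, this says that $8v\in G_{j+1}$. Thus $\gamma(\frac18G_{j+1})\ge0.97$, and Lemma~\ref{lem:dilate} gives $\gamma(G_{j+1})\ge0.99$.

By Lemma~\ref{lem:dilate} again, $0\in G_J$. So the constant function $\lambda_J$ respects the final ledger.
\end{proof}

\subsection*{7. Completion of the proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By (P1), every slope has norm at most $s_0(2\sqrt n+\sqrt{8\ell})\le1$, so Lemma~\ref{lem:fix} applies. The steps within a phase are orthogonal, so
\[
\|z_J\|\le\sum_j2\eta_j\sqrt{nN}=\tfrac12\sum_j2^{-8j}\le1 .
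\]
By Lemmas~\ref{lem:fix}, \ref{lem:low} and~\ref{lem:invariant}, every query satisfies
\[
f(y)-f(z_J)\ge\frac{\Delta_{J-1}}{16}-T\tau=\frac{2^{11}}{192}\,\alpha-\alpha>\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Put $c_1=10^{-13}$. Every integer $1\le N\le c_1n_K$ satisfies \eqref{eq:cond}, because $\ln(50N)\le4\sqrt N$ and hence
\[
\ell\sqrt N=\sqrt N\ln(2K)+\sqrt N\ln(50N)\le\sqrt{c_1}\,n+4c_1n\le10^{-6}n .
\]
Choose
\[
N=\big\lfloor\min\{c_1n_K,\ 2^{-22}\eps^{-2}\}\big\rfloor,\qquad
J=\Big\lfloor\frac1{11}\log_2\frac1{\eps\sqrt N}\Big\rfloor .
\]
For suitable $n_0$ and $\eps_0$ we have $N\ge1$. Also $J\ge1$ and $\alpha\ge\eps$. Given a method with fewer than $JN$ rounds, let it query its output in one more round, and pad it to $JN$ full rounds. By Proposition~\ref{prop:main} it fails on some objective. Hence $D_2(n,K,\eps)\ge JN$.

If the minimum defining $N$ is its second term, then $JN\ge c\,\eps^{-2}$. Otherwise $N\ge c\,n_K$, and $N\le n_K$ together with $J\ge1$ gives $J\ge c\ln(2+1/(\eps\sqrt{n_K}))$. In both cases $JN\ge c\,S(n_K,\eps)$. The second assertion of the theorem follows from Theorem~\ref{thm:upper}(a).
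\end{proof}

\section{Proof of Theorem~\ref{thm:cube}}
\label{app:cube}

\subsection*{1. High accuracy}

If $f$ is $1$-Lipschitz for $\|\cdot\|_2$, then $f/\sqrt n$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Also $X_2\subseteq X_\infty$. A method with accuracy $\eps$ on the cube therefore has accuracy $\eps\sqrt n$ on the ball, and Theorem~\ref{thm:ball} gives $D_\infty(n,K,\eps)\ge c\,S(n_K,\eps\sqrt n)$ whenever $\eps\sqrt n\le\eps_0$.

Let $\eps\le n^{-2}$. Then $1/(\eps\sqrt{n\,n_K})\ge\eps^{-1/2}$ and $1/(\eps^2n)\ge n\ln(1/\eps)$. Hence $S(n_K,\eps\sqrt n)\ge\frac12n_K\ln(1/\eps)$, which is the second assertion. Since $n_K\ge n/\ln(2Kn)$, it implies the first assertion in this range. From now on, $\eps>n^{-2}$.

\subsection*{2. The phases}

Put
\[
\ell=\ln(4n^2K),\quad \delta=e^{-\ell},\quad b=\lceil128\ell\rceil,\quad N=\Big\lfloor\frac n{16b}\Big\rfloor,\quad J=\Big\lfloor\log_{64}\frac1\eps\Big\rfloor .
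\]
For suitable $n_0$ and $\eps_0$ we have $1\le N,J\le n$, so $JNK\delta\le1/4$. Put $T=JN$, $\alpha=64^{-J}\ge\eps$ and $\tau=\alpha/T$. We use the simulation of Appendix~\ref{app:ball}, \S3, with the norm $\|\cdot\|_\infty$.

Let $\Omega$ be the set of $b$-tuples of signed standard basis vectors, with the uniform measure. For $\omega\in\Omega$, let $w(\omega)$ be the average of its entries, so that $\|w(\omega)\|_1\le1$. The bounded differences inequality \cite{McD89} gives the following fact. If $\Omega'\subseteq\Omega$ has measure at least $e^{-\ell}$, then a uniform tuple is at Hamming distance more than $\sqrt{2b\ell}$ from $\Omega'$ with probability at most $e^{-\ell}$. Our choice of $b$ ensures $\sqrt{2b\ell}\le b/8$.

Define
\[
s_j=8^{-j},\qquad R_j=\tfrac12\,8^{-j},\qquad \lambda_0=0,\qquad\lambda_{j+1}=\lambda_j-s_{j+1}R_j .
\]
Start with $z_0=0$ and the ledger $\{(0,0)\}$. Phase $j$ appends the anchor $(z_j,\lambda_j)$ and then runs $N$ rounds. In each round, reserve the queries with respect to $(\nu,\delta)$, where $\nu$ is the law of $s_jw(\omega)$. Then draw a uniform pin $\omega_t\in\Omega$. Give each query $y$ the slope $s_jw(\omega')$, where $\omega'$ is nearest to $\omega_t$ in Hamming distance among the tuples with $s_jw(\omega')\in C_y$. All pieces are $1$-Lipschitz for $\|\cdot\|_\infty$.

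List the entries of the phase's pins in the order in which they are drawn. Call an entry \emph{fresh} if its coordinate does not occur earlier in the list. Since $Nb\le n/16$, each entry is fresh with conditional probability at least $15/16$. By Hoeffding's inequality, a given pin has more than $b/8$ entries that are not fresh with probability at most $e^{-b/128}\le\delta$. So, with probability at least $1-N\delta-NK\delta>0$, every pin has at least $7b/8$ fresh entries and every chosen $\omega'$ differs from its pin in at most $b/8$ places. Fix such an outcome.

Let $u$ be minus the sum of the fresh entries of the phase. Then $\|u\|_\infty\le1$. Put $z_{j+1}=z_j+R_ju$. Since $\sum_jR_j<1$, we have $z_J\in X_\infty$.

\subsection*{3. Low pieces and high values}

Let $A$ be a piece of phase $j$, with slope $s_jw(\omega')$. At least $3b/4$ entries of $\omega'$ have inner product $-1$ with $u$, and the others have inner product at most $1$. Hence $\ip{w(\omega')}u\le-1/2$. Since $A(z_j)\le\lambda_j$, we get $A(z_{j+1})\le\lambda_j-s_jR_j/2$. Summing geometric series gives $\|z_J-z_{j+1}\|_\infty\le R_j/7$ and $\lambda_j-\lambda_J\le s_jR_j/7$. Therefore
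\begin{equation}
\label{eq:cubelow}
A(z_J)\le\lambda_J-\tfrac3{14}s_jR_j\le\lambda_J-6\alpha .
\end{equation}

Let $\Omega_j$ be the set of $\omega$ for which $x\mapsto\lambda_j+s_j\ip{w(\omega)}{x-z_j}$ respects the ledger after $j$ phases. We show by induction that its measure is at least $1-jNK\delta$. This is clear for $j=0$.

The functions indexed by $\Omega_j$ respect the anchor of phase $j$. By Lemma~\ref{lem:reserve}(c) and \eqref{eq:respect}, they still respect the ledger at the end of the phase for all $\omega$ in a set $\Omega_j'$ of measure at least $1-(j+1)NK\delta\ge3/4$. This set contains some pair $\omega,-\omega$. Averaging the two functions shows that the constant $\lambda_j$ respects the ledger. For $\omega\in\Omega_j'$, a convex combination with this constant shows that
\[
x\mapsto\lambda_j+s_{j+1}\ip{w(\omega)}{x-z_j}
\]
respects it as well. This function is at least $\lambda_{j+1}+s_{j+1}\ip{w(\omega)}{x-z_{j+1}}$, because $|\ip{w(\omega)}{z_{j+1}-z_j}|\le R_j$. Hence $\Omega_j'\subseteq\Omega_{j+1}$, which completes the induction.

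The case $j=J-1$ also showed that every reserved value is at least $\lambda_{J-1}\ge\lambda_J$. By Lemma~\ref{lem:fix} and \eqref{eq:cubelow}, every query satisfies $f(y)-f(z_J)\ge5\alpha>\eps$. Treating the output as a query, as before, we obtain
\[
D_\infty(n,K,\eps)\ge JN\ge c\,\frac n{\ln(2Kn)}\ln\frac1\eps .
\]
This proves Theorem~\ref{thm:cube}.\qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use three published results.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} (see \cite{LV07}). Under a log-concave density, every closed halfspace that contains the mean has probability at least $1/e$.
\item \emph{The net theorem} \cite{HW87,BEHW89}. For a suitably measurable family of VC dimension $d$ and for $\beta\le1/2$, a sample of $O((d/\beta)\ln(1/\beta))$ independent points meets, with positive probability, every member of probability at least $\beta$. We apply it only to halfspaces and polytopes.
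\item \emph{Polytopes with few vertices} \cite{Kup20}. The polytopes in $\R^n$ with at most $M$ vertices have VC dimension $O(n^2M\ln M)$.
\end{itemize}
Let $x^\star$ be a minimizer of $f$ on the domain. Both methods output their best query.

\subsection*{1. The sequential bound}

The projected subgradient method takes $O(\eps^{-2})$ steps \cite{NY83}. It remains to prove the bound $O(n\ln(2+1/(\eps\sqrt n)))$ for $\eps<n^{-1/2}$.

Put $\sigma=\eps/8$, and let $p_0$ be the density of $\mathcal N(0,I/n)$. In step $t$, let $x_t$ be the mean of the log-concave density proportional to $p_0\exp(-\sum_{i<t}h_i)$. If $\|x_t\|_2>1+\eps/2$, put $a_t=x_t/\|x_t\|_2$. Otherwise query the projection of $x_t$ onto $X_2$, and let $a_t$ be the normalized subgradient, stopping if it is zero. Define
\[
h_t(x)=\max\{0,\ 1+\ip{a_t}{x-x_t}/\sigma\},\qquad Z_t=\int p_0\exp\Big(-\sum_{i\le t}h_i\Big).
\]
We have $h_t\ge1$ on a halfspace containing $x_t$. By Gr\"unbaum's inequality, $Z_t\le(1-e^{-1}+e^{-2})Z_{t-1}$, so $Z_t\le e^{-t/4}$.

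Suppose that no query of the first $t$ steps is $\eps$-optimal. In both cases of the definition of $a_i$, we then have $\ip{a_i}{x^\star-x_i}\le-\eps/2=-4\sigma$. Let $q=\mathcal N(x^\star,\sigma^2I)$ and let $\xi$ be standard normal. Then $\E_qh_i\le\E\max\{0,\xi-3\}\le1/100$. Jensen's inequality gives
\[
\frac t4\le-\ln Z_t\le\mathrm{KL}(q\,\|\,p_0)+\frac t{100}\le\frac n2\Big(1+\ln\frac{64}{n\eps^2}\Big)+\frac t{100}.
\]
This bounds $t$ as required and proves (a).\qed

\subsection*{2. Deep points}

If $n_K=n$, part (b) follows from the center-of-gravity method, which takes $O(n\ln(1/\eps))$ rounds \cite{NY83}. So assume $\ln(2K)>\sqrt n$, and put $k=\frac14\ln(2K)$. For large $n_0$ we have $4\le k\le n$. For a bounded convex set $L$ and $\theta>0$, define
\[
\Deep(L,\theta)=\{y:\ \vol(L\cap H)\ge\theta\text{ for every closed halfspace }H\ni y\}.
\]
This set is convex, is contained in the closure of $L$, and is monotone in $L$.

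\begin{lemma}[Many deep points]
\label{lem:many}
If $\vol(L)\ge e^{k/2}\theta$, then $\vol\Deep(L,\theta)\ge(k/(8n))^n\vol(L)$.
\end{lemma}

\begin{proof}
Let $z$ be the centroid of $L$, let $x\in L$, and put $\mu=k/(8n)$. The set $(1-\mu)L+\mu x$ is contained in $L$ and has centroid $y=(1-\mu)z+\mu x$. Its volume is $(1-\mu)^n\vol(L)\ge e^{-k/4}\vol(L)\ge e\theta$. By Gr\"unbaum's inequality, $y\in\Deep(L,\theta)$. So $\Deep(L,\theta)$ contains $(1-\mu)z+\mu L$.
\end{proof}

\begin{lemma}[One batch removes most deep points]
\label{lem:batch}
Suppose $e^{k/2}\theta\le\vol(L)\le e^k\theta$. There is a set $Y\subseteq\Deep(L,\theta)$ of at most $K$ points such that every convex $L'\subseteq L$ disjoint from $Y$ satisfies
\[
\vol\Deep(L',\theta)\le e^{-k}\vol\Deep(L,\theta).
\]
\end{lemma}

\begin{proof}
Let $M=O(nke^k)$ be the size given by the net theorem for halfspaces with $\beta=e^{-k}$. By Lemma~\ref{lem:many}, $\Deep(L,\theta)$ has positive volume. Let $Y$ be an $e^{-k}$-net for polytopes with at most $M$ vertices, under the uniform measure on $\Deep(L,\theta)$. We can take
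\[
|Y|=O(n^2M\ln M\cdot ke^k)=O(n^4e^{3k}).
\]
This is at most $K=\frac12e^{4k}$, since $k>\sqrt n/4$ and $n\ge n_0$.

Suppose that $L'$ violates the conclusion. Then $\theta\le\vol(L')\le e^k\theta$. By the net theorem, there is a set $V\subseteq L'$ of at most $M$ points that meets every closed halfspace $H$ with $\vol(L'\cap H)\ge\theta$. A point outside $\conv V$ lies in a closed halfspace that misses $V$, so it is not deep for $L'$. Hence
\[
\Deep(L',\theta)\subseteq\conv V\subseteq L'.
\]
The polytope $\conv V$ thus covers more than an $e^{-k}$ fraction of $\Deep(L,\theta)$, and so it meets $Y$. This contradicts $L'\cap Y=\varnothing$.
\end{proof}

\subsection*{3. The method}

Let $L$ be the set of $x\in X_p$ such that $\ip{g_y}{x-y}<0$ for every query $y$ so far, where $g_y$ is the returned subgradient. This set is convex and contains no query.

The method works in epochs. At the start of an epoch, put $V_0=\vol(L)$ and $\theta=e^{-k}V_0$. While $\vol(L)\ge e^{-k/2}V_0$, query the set $Y$ of Lemma~\ref{lem:batch} and update $L$. If the epoch is still running after $r$ rounds, the two lemmas give
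\[
\Big(\frac k{8n}\Big)^ne^{-k/2}V_0\le\vol\Deep(L,\theta)\le e^{-kr}V_0 .
\]
An epoch therefore has at most $(n/k)\ln(8n/k)+2$ rounds.

Stop once $\vol(L)<(\eps/2)^n\vol(X_p)$, which takes $O((n/k)\ln(1/\eps))$ epochs. Some point $x$ of $(1-\frac\eps2)x^\star+\frac\eps2X_p$ then lies outside $L$. So $\ip{g_y}{x-y}\ge0$ for some query $y$, and $f(y)\le f(x)\le f(x^\star)+\eps$. Since $n/k=4\sqrt{n_K}$, the total number of rounds is $O(n_K\ln(n_K)\ln(1/\eps))$. This proves (b).\qed

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

With $c_1=10^{-13}$ as before, choose
\[
N=\big\lfloor\min\{c_1n_K,\ 2^{-13}\eps^{-1/2}\}\big\rfloor,\qquad
J=\Big\lfloor\frac1{25}\log_2\frac1{\eps N^2}\Big\rfloor .
\]
Then $N,J\ge1$ and \eqref{eq:cond} holds. Let $T$ and $\alpha$ be as in Proposition~\ref{prop:main}, and put $r=\alpha/(4T)$.

For a $1$-Lipschitz convex $f$, consider its Moreau envelope
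\[
F(x)=\min_u\Big\{f(u)+\frac{\|x-u\|_2^2}{2r}\Big\}.
\]
It is convex, its gradient is $(1/r)$-Lipschitz, and $f-r/2\le F\le f$. The minimizing $u$ is within distance $r$ of $x$. Hence the window of $f$ of radius $2r=\alpha/(2T)$ at a point determines $F$ near that point. A method that queries a local oracle for $rF$, whose gradient is $1$-Lipschitz, can therefore be simulated with the window oracle for $f$.

Take a deterministic method with fewer than $T$ rounds, and treat its output $\hat x$ as a query. Proposition~\ref{prop:main} gives $f$ and $z\in X_2$ with $f(\hat x)>f(z)+\alpha$. Then
\[
rF(\hat x)-rF(z)>r\Big(\alpha-\frac r2\Big)\ge\frac{\alpha^2}{8T}=\frac{2^{-22J}}{8JN^2}\ge\frac{2^{-25J}}{N^2}\ge\eps .
\]
Thus $D_{\rm sm}(n,K,\eps)\ge JN$. If the minimum defining $N$ is its second term, then $JN\ge c\,\eps^{-1/2}$. Otherwise $N\ge c\,n_K$ and $J\ge c\ln(2+1/(\eps n_K^2))$.\qed

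\end{document}
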